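# Stacking without Data Reuse Can Be Inconsistent: The Exact Risk of Cross-set Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction functions trained on separate studies are often combined by stacking. Cross-set validation selects the weights without evaluating any function on the study that produced it. We ask what this procedure converges to when the weights are unconstrained and the number of studies $K$ grows. We find its large-sample form explicitly and derive its exact asymptotic error under Gaussian heterogeneity with covariance eigenvalues decaying as $j^{-\alpha}$. The excess error has order $K^{\alpha-2}$ for $1<\alpha<2$ and, for regular mean functions, order $K^{2/\alpha-1}$ for $\alpha>2$. At $\alpha=2$, which includes Brownian heterogeneity, it converges to a positive constant. Stacking with data reuse has error of order $1/K$ throughout. Inconsistency also occurs in a linear model with a single random slope. Requiring the weights to sum to one does not remove the problem, while requiring them to be nonnegative does. Holding out $r=o(K)$ studies at a time gives worst-case risk asymptotic to $1/(4r)$.

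## 1 Introduction

When several studies record the same predictors and outcome, one can train a prediction function on each and combine the results for use in a future study. Patil and Parmigiani (2018) proposed choosing the combination by stacking (Wolpert, 1992; Breiman, 1996). In the simplest implementation, each study both trains a function and helps to score it. Ren et al. (2020) call this stacking with *data reuse* (DR). They introduce an alternative with *no data reuse* (NDR), in which each study is predicted by the ensemble with its own function deleted.

For weights in the unit $\ell_1$ ball, Ren et al. bound the regret of both procedures by a term of order $\sqrt{\log K/K}$ plus a within-study error. For unconstrained weights, they compare the procedures by an approximation and by simulation, which favor NDR when heterogeneity is large. This leaves open whether deleting the held-out function is enough to make validation reliable, or whether the constraint is essential.

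Leave-one-out schemes are known to leak information. A leave-one-out mean determines the omitted observation once the full mean is fixed (Prokhorenkova et al., 2018; Austin et al., 2024). The closest result for stacking is due to van Loon et al. (2020). They show that an unconstrained meta-learner exploits this leak when the library contains an intercept-only model, and that nonnegative weights prevent it. In our setting no model is degenerate. Each one is the true regression function of its study, and any leak must be assembled from approximate linear relations among them.

We determine the cost of this leak. NDR stacking turns out to be an explicit spectral transformation of the average of the study-specific functions (Proposition 1). With unconstrained weights, it is uniformly consistent only if the number of held-out studies diverges. With nonnegative weights, its risk is $O(1/K)$ (Proposition 2). Our main result gives exact rates and constants for a fixed Gaussian population of studies (Proposition 3). The error is not monotone in the smoothness of the heterogeneity, and at Brownian smoothness it does not tend to zero. In a linear mixed model, the error is not monotone in the study sample size either (Proposition 4).

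The analysis involves the norm of a ridge estimator with a very small penalty. Wang et al. (2024) prove lower bounds for such norms under power-law spectra, and Wang et al. (2025) give deterministic equivalents. Both consider linear models with independent noise. Here the response is the squared norm of the regressor, and the same quantity weights the observations. We separate this dependence from the high-frequency components and then use the Gaussian min-max theorem of Thrampoulidis et al. (2015).

## 2 Generalist stacking with and without data reuse

### 2.1 Notation

We use the hierarchical model of Ren et al. (2020),
$$y_{i,k}=f_k(x_{i,k})+\epsilon_{i,k},\qquad f_k\overset{iid}{\sim}F,\qquad x_{i,k}\overset{iid}{\sim}F_X,$$
for $i\le n$ and $k\le K$, with independent centered errors of variance $\sigma^2$. The functions belong to $H=L^2(F_X)$, which has dimension at least two, and their mean is $f_0$. In a new study, the mean squared error of a prediction function $Y$ exceeds the minimum possible by
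$$\mathcal E(Y)=\|Y-f_0\|^2 .$$

One learner produces $\hat Y_k$ from study $k$. The stacked function is $\sum_kw_k\hat Y_k$, with $w$ in a closed convex set $W$ containing $\mathbf 1/K$. DR stacking minimizes its squared error over all $nK$ observations.

For NDR stacking, fix $1\le r\le K-2$. Let $S$ be a uniformly chosen set of $K-r$ studies and $k'$ a uniformly chosen study outside $S$. The weights minimize
$$\mathbb E_{S,k'}\ \frac1n\sum_{i=1}^n\Big(y_{i,k'}-\frac K{K-r}\sum_{k\in S}w_k\hat Y_k(x_{i,k'})\Big)^2 .\tag{1}$$
The case $r=1$ is the generalist criterion of Ren et al.

Until Section 3.3 we work, as in their Section 4.2, in the limit $n\to\infty$ with a consistent learner. Thus $\hat Y_k$ becomes $f_k$, and sample averages become integrals. DR stacking then returns $\bar f=K^{-1}\sum_kf_k$, whose risk is $\mathbb E\|f_1-f_0\|^2/K$. Up to a constant, criterion (1) becomes
$$J(w)=\mathbb E_{S,k'}\Big\|f_{k'}-\frac K{K-r}\sum_{k\in S}w_kf_k\Big\|^2 .$$
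We write $\tilde Y$ for the resulting NDR prediction function, and set
$$q=K-r-1,\qquad d_k=\|f_k\|^2,\qquad \Phi a=\sum_ka_kf_k\quad(a\in\mathbb R^K).$$

### 2.2 What cross-set stacking computes

**Proposition 1.** *Under the change of variables $w=\frac{q+1}{qK}\big(\mathbf 1-\frac{K-1}ra\big)$, minimizing $J$ is equivalent to minimizing*
$$\frac1K\sum_kd_k(1-a_k)^2+t_K\|\Phi a\|^2,\qquad t_K=\frac q{rK}.\tag{2}$$
*If $a^*$ is a minimizer, then*
$$\tilde Y=\frac{q+1}q\Big(\bar f-\frac{K-1}{rK}\Phi a^*\Big).\tag{3}$$
*Let $T$ be the sum of the $K$ orthogonal projections onto $\operatorname{span}(f_k)$. For $W=\mathbb R^K$,*
$$\tilde Y=(K-r)(qT+rI)^{-1}(T-I)\bar f .\tag{4}$$

Expression (2) displays the leak. If $\Phi a\approx0$, then $-\sum_{k\ne k'}a_kf_k\approx a_{k'}f_{k'}$ for every $k'$. A single vector of negative weights can therefore partly reconstruct each held-out study from the others. The criterion rewards this, and whatever part of $\Phi a$ fails to cancel enters the prediction through (3).

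## 3 Properties of cross-set stacking

### 3.1 Constraints and the number of held-out studies

Let $\mathcal R_K$ be the supremum of $\mathbb E\,\mathcal E(\tilde Y)$ over all $F$ with $\mathbb E\|f_1\|^2\le1$. The corresponding quantity for DR stacking is $1/K$.

**Proposition 2.** *Let $K\to\infty$ with $1\le r\le K/2$.*

*(a) If $W=\mathbb R^K$, then $\mathcal R_K$ has exact order $1/r$. If also $r=o(K)$, then $4r\mathcal R_K\to1$.*

*(b) If $W\subset[0,\infty)^K$, then $\mathcal R_K=O(1/K)$.*

Unconstrained NDR stacking thus matches the worst-case rate of DR stacking only when a fixed fraction of the studies is held out. This parallels the need for large validation sets in model selection (Shao, 1993).

### 3.2 A fixed population of studies

The distribution attaining the lower bound in Proposition 2 changes with $K$. We now fix the distribution.

**A1.** A generic study function is $f=f_0+\sum_j\sqrt{\lambda_j}z_je_j$. The $e_j$ are orthonormal, the $z_j$ are independent standard normal variables, and $\lambda_1\ge\lambda_2\ge\dots$ satisfy $j^\alpha\lambda_j\to c\in(0,\infty)$ for some $\alpha>1$.

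Let $C$ be the covariance operator and put $d=\|f\|^2$. We consider $W=\mathbb R^K$ and $W=W_1=\{w:\sum_kw_k=1\}$. Let $\mathcal L$ be the mean-square closure of the variables $\langle b,f\rangle$, $b\in H$. When $W=W_1$, use instead the variables $b_0+\langle b,f\rangle$ with $b_0\in\mathbb R$. For $s\ge0$, define
$$\ell_s=\arg\min_{\ell\in\mathcal L}\mathbb E\frac{(d-\ell)^2}{d+s},\qquad R_s=\frac{d-\ell_s}{d+s}.\tag{5}$$
Finally, put $I_\alpha=(\pi/\alpha)/\sin(\pi/\alpha)$.

**Proposition 3.** *Assume A1, fix $r$, and let $W$ be $\mathbb R^K$ or $W_1$. The following limits hold in probability as $K\to\infty$. The three displayed constants are finite and strictly positive.*

*(a) If $1<\alpha<2$, then*
$$K^{2-\alpha}\,\mathcal E(\tilde Y)\to\frac{\min_{\ell\in\mathcal L}\mathbb E(d-\ell)^2}{c\,I_\alpha^\alpha}.$$

*(b) If $\alpha=2$, and $s>0$ solves $\mathbb E[s^2/(d+s)]=\pi^2c/(4r)$, then*
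$$\mathcal E(\tilde Y)\to\frac{\pi^2c}{4r^2}\cdot\frac{\mathbb ER_s^2}{1-\mathbb E[d^2/(d+s)^2]}.$$

*(c) If $\alpha>2$, then $\mathcal E(\tilde Y)\to0$. If in addition $W=W_1$ or $f_0$ lies in the range of $C$, then*
$$K^{1-2/\alpha}\,\mathcal E(\tilde Y)\to\frac{I_\alpha c^{1/\alpha}}{\alpha\,r^{1+1/\alpha}}\cdot\frac{\mathbb ER_0^2}{(\mathbb E d^{-1})^{1-1/\alpha}}.$$

For every mean function, NDR stacking is therefore consistent if and only if $\alpha\ne2$. Each of the three rates is slower than the DR rate by a power of $K$. The best weights in $W$ have error at most $\mathcal E(\bar f)=O_p(1/K)$, so the same limits describe the regret relative to the oracle ensemble.

For example, let $F_X$ be uniform on $[0,1]$ and let $f_k-f_0$ be standard Brownian motions. Then $\alpha=2$ and $c=\pi^{-2}$. Take $f_0=0$, $r=1$ and $W=\mathbb R^K$, so that $\ell_s=0$ by symmetry. Numerical integration using $\mathbb Ee^{-ud}=(\cosh\sqrt{2u})^{-1/2}$ gives $s\approx0.43$ and a limiting error of about $0.07$. With unlimited studies, NDR stacking is about as accurate as the plain average of seven.

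Breiman (1996) found empirically that nonnegativity was important in stacking, while the sum-to-one constraint was largely unnecessary. Propositions 2(b) and 3 prove such a distinction in the multi-study setting.

### 3.3 Finite study sizes

Proposition 3 carries over to criterion (1) for any learner with $\|\hat Y_k-f_k\|\to0$ in probability, provided $n$ grows fast enough. For fixed $K$, criterion (1) evaluates each $\hat Y_k$ only on independent data. Its linear and quadratic coefficients therefore converge in probability to those of the strictly convex quadratic $J$, and so does its minimizer. It suffices to choose $n_K$ such that, for all $n\ge n_K$, the two stacked functions are within $1/K$ with probability at least $1-1/K$.

Within-study estimation error can also cause inconsistency when the heterogeneity is one-dimensional.

**A2.** The covariates are $N(0,I_p)$, the errors are $N(0,\sigma^2)$ with $\sigma>0$ fixed, and the learner is ordinary least squares. The study functions are $f_k(x)=x_1+b_kx_2$, where the $b_k$ are independent copies of a nondegenerate normal variable $b$.

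Under A2, define $R_s$ by (5) with $d=1+b^2$ and $\mathcal L=\operatorname{span}(1,b)$.

**Proposition 4.** *Assume A2, fix $r$, and let $W=\mathbb R^K$. Suppose $p/K\to\phi\in(0,\infty)$ and $\sigma^2K^2/n\to\nu\in(0,\infty)$. Finite-sample DR stacking has excess error $O_p(1/K)$. The excess error of NDR stacking with criterion (1) converges in probability to*
$$\Lambda(\nu)=\frac{s\,\mathbb ER_s^2}{r+\nu\,\mathbb E[d/(d+s)^2]}>0,\qquad\text{where}\quad\frac{rs}\nu+\mathbb E\frac s{d+s}=\phi .$$
*Moreover, $\Lambda(\nu)\to0$ both as $\nu\to0$ and as $\nu\to\infty$.*

In this regime each study estimates its own regression function with squared error $O_p(1/K)$, yet the NDR ensemble is inconsistent. Since $\Lambda$ is not monotone, multiplying every sample size by a constant greater than one can increase the limiting error.

## A Proof of Proposition 1

Let $G=\Phi^*\Phi$, $D=\operatorname{diag}(d_k)$, $\bar d=K^{-1}\sum_kd_k$ and $u=Kw/(q+1)$. The inclusion probabilities of $S$ give
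$$J=\bar d+\frac{q+1}{K(K-1)}\Big\{q\,u^\top Gu+r\,u^\top Du-2u^\top(G-D)\mathbf 1\Big\}.\tag{6}$$
Substitute $u=q^{-1}(\mathbf 1-\frac{K-1}ra)$. Up to an additive constant, the expression in braces becomes
$$\frac{(K-1)^2}{rq^2}\Big\{\sum_kd_k(1-a_k)^2+\frac qr\|\Phi a\|^2\Big\}.$$
This proves (2) and (3).

Put $\rho=r/q$. Without constraints, stationarity reads $\rho\,d_k(1-a_k^*)=\langle f_k,\Phi a^*\rangle$. Multiply by $f_k/d_k$ and sum over the nonzero $f_k$. This gives $(T+\rho)\Phi a^*=\rho K\bar f$, and hence
$$\tilde Y=\frac{q+1}q\big\{\bar f-(1+\rho)(T+\rho)^{-1}\bar f\big\},\tag{7}$$
which is (4). □

## B Proof of Proposition 2

Uniformly in $F$, we have $\mathbb E\|\frac{q+1}q\bar f-f_0\|^2=O(1/K)$.

(a) Omit any zero functions, and let $U$ have columns $f_k/\sqrt{d_k}$. Then $T=UU^*$, and $K\bar f$ is the image under $U$ of $(\sqrt{d_k})_k$. Because $x/(x^2+\rho)\le1/(2\sqrt\rho)$,
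$$(1+\rho)^2\|(T+\rho)^{-1}\bar f\|^2\le M\bar d,\qquad M=\frac{(1+\rho)^2}{4K\rho}=\frac{(K-1)^2}{4Kqr}.$$
By (7), $\sqrt{\mathcal R_K}\le(1+1/q)\sqrt M+O(K^{-1/2})$.

For the lower bound, take orthonormal $e_1,e_2$ and let $f=\varepsilon e_1\pm\sqrt{1-\varepsilon^2}\,e_2$, with a fair sign and $\varepsilon^2=\rho/K$. Let $\bar\varsigma$ be the average of the $K$ signs. Inverting a $2\times2$ matrix gives
$$\langle e_1,(T+\rho)^{-1}\bar f\rangle=\frac\varepsilon\rho\cdot\frac\theta{1+\theta},\qquad\theta=1-\bar\varsigma^{\,2}\frac{K(1-\varepsilon^2)}{K(1-\varepsilon^2)+\rho}.$$
Since $\theta\to1$ in probability, (7) gives $\langle e_1,\tilde Y-f_0\rangle=-(1+o_p(1))\sqrt M$. Thus $\mathcal R_K\ge(1-o(1))M$, and both claims follow.

(b) Up to a constant, the expression in braces in (6) equals
$$q\|\Phi u-K\bar f/q\|^2+2u^\top D\mathbf 1+r\,u^\top Du .$$
At $w=\mathbf 1/K$ this is at most $10\bar d$. All three terms are nonnegative on $W$. The minimizer therefore satisfies $\|\tilde Y-\frac{q+1}q\bar f\|^2\le10\bar d/q$. □

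## C Proof of Proposition 3

We abbreviate "with probability tending to one" as whp. We write $\tilde O(x_K)$ for a quantity that is $O_p(K^\delta x_K)$ for every $\delta>0$. Two published results are used.

**(V)** (Vershynin, 2012, Theorem 5.39.) Suppose an $N\times m$ matrix has independent rows with identity second-moment matrix and bounded sub-Gaussian norm. With probability at least $1-2e^{-c_1x^2}$, its singular values are within $c_2\sqrt m+x$ of $\sqrt N$. The constants depend only on the sub-Gaussian bound.

**(G)** (Thrampoulidis et al., 2015, Theorem 3.) Let $Z,g,h$ have independent standard normal entries. Let $\psi(a,u)$ be continuous and convex-concave on a product of compact convex sets. Define
$$P_1=\min_a\max_u\{u^\top Za+\psi\},\qquad P_2=\min_a\max_u\{\|a\|g^\top u+\|u\|h^\top a+\psi\}.$$
Then $\Pr(|P_1-y|>x)\le2\Pr(|P_2-y|\ge x)$ for all $y$ and all $x>0$.

### C.1 Two lemmas

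**Lemma 1.** *Let $x$ be the orthogonal projection of $y$ onto a finite-dimensional subspace. Let $x'$ be its projection for the inner product $\langle\cdot,M\cdot\rangle$, where $\|M-I\|\le\varepsilon<1$. Then $\|x'-x\|\le\varepsilon\|y\|/(1-\varepsilon)$.*

*Proof.* The two orthogonality relations give $\langle x'-x,M(x'-x)\rangle=\langle x'-x,(M-I)(y-x)\rangle$. Apply the Cauchy–Schwarz inequality. □

The next lemma is a deterministic equivalent of Marchenko–Pastur type. We need a form with relative error in the effective penalty.

**Lemma 2.** *For each $K$, let $A$ be a positive definite matrix, $v$ a vector, and $(\mu_j)$ a summable nonnegative sequence. Let $B=\sum_j\mu_j\zeta_j\zeta_j^\top$, with independent standard Gaussian vectors $\zeta_j$. Put*
$$\kappa(\tau)=\sum_j\frac{\mu_j}{1+\tau\mu_j},\qquad\gamma(\tau)^2=\sum_j\frac{\mu_j^2}{(1+\tau\mu_j)^2}.$$
*For some $\tau_0=\tau_0(K)>0$, write $\kappa_0=\kappa(\tau_0)$, $\gamma_0=\gamma(\tau_0)$ and $Q_0=(A+\kappa_0)^{-1}$. Suppose that*
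$$\frac{\operatorname{tr}Q_0}{\tau_0}\to1,\qquad\frac{\|Q_0\|}{\tau_0}\to0,\qquad\tau_0\gamma_0\to\infty,\qquad\limsup\frac{\tau_0\gamma_0^2}{\kappa_0}<1.\tag{8}$$
*Then for every $\varepsilon\in(0,1)$, whp,*
$$v^\top(A+(1+\varepsilon)\kappa_0)^{-1}v\le v^\top(A+B)^{-1}v\le v^\top(A+(1-\varepsilon)\kappa_0)^{-1}v .$$

*Proof.* Assume $v\neq0$, and let $\Delta=\kappa_0\|Q_0v\|^2$. On $[\kappa_0/2,2\kappa_0]$, the derivative of $\kappa\mapsto v^\top(A+\kappa)^{-1}v$ is within a factor of four of $-\|Q_0v\|^2$. It therefore suffices to prove
$$v^\top(A+B)^{-1}v=v^\top Q_0v+o_p(\Delta).$$
For each $K$ we can truncate the series so that (8) is preserved and the left side changes by $o_p(\Delta)$. We may thus assume that $L=\operatorname{diag}(\mu_j)$ is finite and positive definite.

If $Z$ has rows $\zeta_j^\top$, then $-v^\top(A+B)^{-1}v$ is the saddle value of
$$a^\top Aa-2v^\top a+2u^\top Za-u^\top L^{-1}u.$$
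Its counterpart in (G) is
$$\Psi(a,u)=a^\top Aa-2v^\top a+2\|a\|g^\top u+2\|u\|h^\top a-u^\top L^{-1}u .$$
For each small $\delta>0$, we show that whp $\Psi$ has a saddle point with value $-v^\top Q_0v+O(\delta)\Delta$. Applying (G) on balls, and letting their radii tend to infinity at fixed $K$, then proves the lemma.

Define $\hat\kappa(\tau)$ and $\hat\gamma(\tau)^2$ by multiplying the $j$th terms of $\kappa$ and $\gamma^2$ by $g_j^2$. For $\tau,x>0$, set
$$Q=(A+\hat\kappa)^{-1},\qquad a_*=Q(v-x\hat\gamma h),\qquad u_*=x(L^{-1}+\tau)^{-1}g.$$
Then $g^\top u_*=x\hat\kappa$ and $\|u_*\|=x\hat\gamma$. Suppose that
$$\|a_*\|=x,\qquad h^\top a_*=-\tau x\hat\gamma .\tag{9}$$
Then $\Psi(\cdot,u_*)$ is convex, $\Psi(a_*,\cdot)$ is concave, and both gradients vanish at $(a_*,u_*)$. This is a saddle point, with value
$$-v^\top a_*=-v^\top Qv+x\hat\gamma\,h^\top Qv.\tag{10}$$

We solve (9) with $\tau\in[e^{-\delta}\tau_0,e^\delta\tau_0]$. Note that $\kappa\ge\tau\gamma^2$. Both $\hat\kappa$ and $\hat\gamma^2$ therefore have relative variance at most $2/(\tau\gamma)^2$. The relative variance of $h^\top(A+\kappa)^{-1}h$ is $O(\|Q_0\|/\operatorname{tr}Q_0)$. So, at $\tau_0$ and at both endpoints,
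$$\hat\kappa/\kappa\to1,\qquad\hat\gamma/\gamma\to1,\qquad h^\top Qh/\operatorname{tr}(A+\kappa)^{-1}\to1$$
in probability.

Across the interval, each $\mu_j/(1+\tau\mu_j)$ is within a factor $e^\delta$ of its value at $\tau_0$. Whp, the ratios $\hat\kappa/\kappa_0$, $\hat\gamma/\gamma_0$ and $h^\top Qh/\tau_0$ consequently lie in $[e^{-2\delta},e^{2\delta}]$ throughout. For small $\delta$, there is then a constant $\theta<1$ with
$$\hat\gamma^2\|Qh\|^2\le\hat\gamma^2h^\top Qh/\hat\kappa\le e^{8\delta}\tau_0\gamma_0^2/\kappa_0\le\theta^2 .$$
By contraction, the first equation in (9) has a unique solution $x(\tau)$, continuous in $\tau$, and
$$\|Qv\|/2\le x\le\|Qv\|/(1-\theta).$$
Also, whp,
$$\sup_\tau|h^\top Qv|\le|h^\top Q_0v|+\int_{\kappa_0/2}^{2\kappa_0}|h^\top(A+\kappa)^{-2}v|\,d\kappa=O_p(\|Q_0v\|),$$
as is seen by taking expectations of the middle expression.

The second equation in (9) reads
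$$\frac{h^\top Qh}\tau=1+\frac{h^\top Qv}{x\tau\hat\gamma}.$$
Its right side is $1+o_p(1)$ uniformly. At either endpoint, its left side is $(1+o_p(1))\operatorname{tr}(\tau A+\tau\kappa(\tau))^{-1}$. Moreover,
$$\frac{d\log(\tau\kappa)}{d\log\tau}=1-\frac{\tau\gamma^2}\kappa\ge1-\theta^2.$$
That trace is thus at least $e^{(1-\theta^2)\delta}-o(1)$ at the lower endpoint, and at most $e^{-(1-\theta^2)\delta}+o(1)$ at the upper endpoint. The intermediate value theorem gives a solution whp.

In (10), the first term is $-v^\top Q_0v+O(\delta)\Delta$. The second is $O_p(\gamma_0\|Q_0v\|^2)$, which is $o_p(\Delta)$ because $\gamma_0/\kappa_0\le1/(\tau_0\gamma_0)$. □

By conditioning and passing to subsequences, Lemma 2 also applies when $A$ and $v$ are random, are independent of the $\zeta_j$, and satisfy (8) in probability.

### C.2 Separating the norms from the high frequencies

Until Section C.5, take $W=\mathbb R^K$.

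The variable $d$ has moments of all positive and negative orders. The negative moments exist because $d$ dominates a multiple of a noncentral $\chi^2$ variable with arbitrarily many degrees of freedom. Members of $\mathcal L$ are jointly Gaussian, so Cauchy–Schwarz shows that $\mathbb E[\ell^2/(d+s)]$ and $\mathbb E\ell^2$ define equivalent norms on $\mathcal L$. Hence $\ell_s$ exists uniquely and $R_s\perp\mathcal L$. Since $d$ is not affine in the $z_j$, it does not belong to $\mathcal L$. This proves positivity of the constants.

Let $\Gamma(s)$ be the minimum in (5). It is convex, because $(d-\ell)^2/(d+s)$ is jointly convex in $(\ell,s)$. Holding $\ell=\ell_s$ fixed gives a smooth majorant that touches $\Gamma$ at $s$. Thus $\Gamma'(s)=-\mathbb ER_s^2$ for $s>0$.

Set $m=\lceil K^{1/\alpha}\rceil$, so that $\lambda_m=O(1/K)$. We define a space $\mathcal L_m\subset\mathcal L$ and a decomposition $f=f^\flat+\xi$.

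* Suppose $f_0=\sum_j\sqrt{\lambda_j}\eta_je_j$ with $\sum_j\eta_j^2<\infty$. Let $\mathcal L_m$ be spanned by $\eta_j+z_j$ for $j\le m$ and by $\sum_j\eta_j(\eta_j+z_j)$. Let $P$ project sequences onto the span of $\eta$ and the first $m$ coordinate vectors. Put $f^\flat=\sum_j\sqrt{\lambda_j}\{P(\eta+z)\}_je_j$.
* Otherwise, there are $b$ with $\langle b,f_0\rangle=1$ and $\langle b,Cb\rangle$ arbitrarily small, so $1\in\mathcal L$. Put $\mathcal L_m=\operatorname{span}(1,z_1,\dots,z_m)$ and $f^\flat=f_0+\sum_{j\le m}\sqrt{\lambda_j}z_je_j$.

In both cases, $f^\flat$ is a combination of at most $m+1$ fixed functions with coefficients in $\mathcal L_m$. Let $\Pi$ project onto the orthogonal complement of those functions. The remainder $\xi$ is centered Gaussian and independent of $\mathcal L_m$. Its covariance satisfies
$$C'\preceq C,\qquad\|C'\|\le\lambda_m,\qquad\operatorname{rank}(C-C')\le m+1.$$
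Furthermore, $\langle b,f\rangle\in\mathcal L_m$ for every $b$ in $H_m=\ker C+\operatorname{span}(e_1,\dots,e_m)$. The union of the $H_m$ is dense in $H$.

Let $d^\flat=\mathbb E(d\mid\mathcal L_m)=\|f^\flat\|^2+\operatorname{tr}C'$. Then
$$\mathbb E(d-d^\flat)^2=4\mathbb E\langle f^\flat,C'f^\flat\rangle+2\operatorname{tr}(C'^2)=O(1/K).$$
By equivalence of moments for Gaussian polynomials of degree two, every moment of $\sqrt K(d-d^\flat)$ is bounded. By Jensen's inequality, every positive and negative moment of $d^\flat$ is bounded. Using a subscript $k$ for the copy from study $k$, we obtain
$$\max_k|d_k^\flat/d_k-1|=\tilde O(K^{-1/2}),\qquad\max_k(d_k^\flat+1/d_k^\flat)=\tilde O(1).\tag{11}$$

For $t>0$, define
$$V(t)=\max_a\Big\{\frac1K\sum_kd_k^\flat(2a_k-a_k^2)-t\|\Phi a\|^2\Big\}.$$
This function is convex, and $-V'(t)$ equals $\|\Phi a\|^2$ at the maximizer. Problem (2) is a least squares problem in $\mathbb R^K\oplus H$. By Lemma 1 and (11), replacing $d_k$ with $d_k^\flat$ moves $\Phi a^*$ by $\tilde O(K^{-1/2})$. Equation (3) now gives
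$$\sqrt{\mathcal E(\tilde Y)}=\frac{1+o(1)}r\sqrt{-V'(t_K)}+\tilde O(K^{-1/2}),\qquad t_K\to1/r.\tag{12}$$

It is enough to find the asymptotics of $V$. Suppose $(V(t)-X_K)/x_K\to V_0(t)$ in probability for each $t>0$, where $x_K>0$, $X_K$ does not depend on $t$, and $V_0$ is differentiable. Bounding $V'$ between difference quotients gives
$$V'(t_K)/x_K\to V_0'(1/r)\quad\text{in probability}.\tag{13}$$

### C.3 Bounds for $V$

Define
$$s_K(t)=\begin{cases}I_\alpha^\alpha\,ct\,K^{2-\alpha},&\alpha<2,\\[2pt] \text{the root }s(t)\text{ of }\ \mathbb E[s^2/(d+s)]=\pi^2ct/4,&\alpha=2,\\[2pt] I_\alpha(ct)^{1/\alpha}(\mathbb Ed^{-1})^{1/\alpha-1}K^{2/\alpha-1},&\alpha>2.\end{cases}$$
The root is unique: the left side increases from $0$ to $\infty$, with derivative $1-\mathbb E[d^2/(d+s)^2]$. For $\ell\in\mathcal L$, let $\ell^{(k)}$ be its copy in study $k$, and put
$$\hat\Gamma(s,\ell)=\frac1K\sum_k\frac{(d_k^\flat-\ell^{(k)})^2}{d_k^\flat+s}.$$

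**Lemma 3.** *Fix $t>0$ and $\varepsilon\in(0,1)$, and let $s_\pm=(1\pm\varepsilon)s_K(t)$. For any bounded nonrandom sequence $b\in H_m$, whp,*
$$\min_{\ell\in\mathcal L_m}\hat\Gamma(s_+,\ell)\le V(t)\le\hat\Gamma(s_-,\langle b,f\rangle)+O(K^{-2}).$$

*Proof.* Condition on all $K$ copies of $\mathcal L_m$. We first verify (8). Let $A$ be the compression of $\operatorname{diag}(d_k^\flat)/K$ to a subspace of codimension at most $m+1$. Let $\mu_j/t$ be the eigenvalues of $C'$ or of $\Pi C'\Pi$. By interlacing, they lie between $\lambda_{j+2m+2}$ and $\lambda_j$.

Take $\tau_0=K^2\mathbb E(d+s_K)^{-1}$. This has order $K^{\min(\alpha,2)}$, so $\tau_0^{1/\alpha}\gg m$. Comparison with the integrals of $(1+x^\alpha)^{-1}$ and $(1+x^\alpha)^{-2}$ gives
$$\tau_0\kappa_0\sim I_\alpha(ct\tau_0)^{1/\alpha},\qquad\tau_0^2\gamma_0^2\sim(1-1/\alpha)I_\alpha(ct\tau_0)^{1/\alpha}.$$
These imply the last two conditions in (8). Substituting the definition of $s_K$ also gives $K\kappa_0\sim s_K$ in each regime.

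By (11), $\|Q_0\|=\tilde O(\tau_0/K)$. By interlacing and Chebyshev's inequality,
$$\operatorname{tr}Q_0=K\sum_k(d_k^\flat+K\kappa_0)^{-1}+\tilde O(m\tau_0/K)=(1+o_p(1))\tau_0.$$
This verifies (8).

For the lower bound, restrict the maximum defining $V$ to
$$N=\Big\{a:\sum_ka_k\ell^{(k)}=0\text{ for all }\ell\in\mathcal L_m\Big\}.$$
On $N$ we have $\Phi a=\sum_ka_k\xi_k$, so $t\|\Phi a\|^2$ has the form $a^\top Ba$. Lemma 2 and Lagrange duality give, whp,
$$V(t)\ge\max_{a\in N}\frac1K\sum_k\{2d_k^\flat a_k-(d_k^\flat+s_+)a_k^2\}=\min_{\ell\in\mathcal L_m}\hat\Gamma(s_+,\ell).$$

For the upper bound, choose a fixed $t'<t$ with $s_K(t')\ge(1-\varepsilon/2)s_K(t)$. For every $a$,
$$t\|\Phi a\|^2\ge t'\Big\|\sum_ka_k\Pi\xi_k\Big\|^2+\frac2K\langle b,\Phi a\rangle-\frac{\|b\|^2}{(t-t')K^2}.$$
Insert this in the definition of $V$. Apply Lemma 2 on $\mathbb R^K$, with $t'$, tolerance $\varepsilon/2$ and $v_k=(d_k^\flat-\langle b,f_k\rangle)/K$. This vector is fixed under the conditioning because $b\in H_m$. □

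**Lemma 4.** *Let $s\ge0$ and $\ell\in\mathcal L$ be nonrandom choices, possibly depending on $K$, with $\mathbb E\ell^2=O(1)$. Let $\omega$ be the mean-square norm of the projection of $(1+s)(d-\ell)/(d+s)$ onto $\mathcal L$. Then*
$$\hat\Gamma(s,\ell)-\min_{\ell'\in\mathcal L_m}\hat\Gamma(s,\ell')\le\tilde O\Big(\frac{m/K+\omega^2}{1+s}\Big).$$

*Proof.* Let the vector $y$ list an orthonormal basis of $\mathcal L_m+\mathbb R\ell$. Minimizing over this larger space reduces $\hat\Gamma(s,\ell)$ by exactly $g^\top M^{-1}g$, where
$$g=\frac1K\sum_ky_k\frac{d_k^\flat-\ell^{(k)}}{d_k^\flat+s},\qquad M=\frac1K\sum_k\frac{y_ky_k^\top}{d_k^\flat+s}.$$
Since $m=o(K)$, (V) and (11) give $\|M^{-1}\|=\tilde O(1+s)$.

By the moment bounds of Section C.2, each coordinate of $(1+s)g$ has variance $O(1/K)$. The same bounds show that replacing $d^\flat$ with $d$ changes $(1+s)(d^\flat-\ell)/(d^\flat+s)$ by $O(K^{-1/2})$ in mean-square norm, uniformly in $s$. Bessel's inequality gives $(1+s)\|\mathbb Eg\|\le\omega+O(K^{-1/2})$. Hence $(1+s)^2\mathbb E\|g\|^2=O(m/K+\omega^2)$. □

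### C.4 The three regimes

For the upper bounds we first apply Lemma 3 with a fixed $b\in\bigcup_mH_m$, and then optimize over $b$ by density. For the lower bounds we combine Lemmas 3 and 4. In each case $\varepsilon\downarrow0$ is taken last.

**Case $\alpha<2$.** In Lemma 4, take $\ell$ to be the ordinary projection of $d$ onto $\mathcal L$. Then $\omega=O(1/s_K)$. For any fixed $\ell$, we have $s_\pm\hat\Gamma(s_\pm,\ell)\to\mathbb E(d-\ell)^2$. Therefore
$$K^{2-\alpha}V(t)\to\frac{\min_{\ell\in\mathcal L}\mathbb E(d-\ell)^2}{I_\alpha^\alpha\,ct}.$$
Equations (12) and (13) prove (a).

**Case $\alpha=2$.** Take $\ell=\ell_{s_+}$, for which $\omega=0$. The law of large numbers gives $V(t)\to\Gamma(s(t))$. Implicit differentiation yields
$$-\frac d{dt}\Gamma(s(t))=\frac{\pi^2c}4\cdot\frac{\mathbb ER_s^2}{1-\mathbb E[d^2/(d+s)^2]}.$$
Equations (12) and (13) prove (b).

**Case $\alpha>2$.** Take $\ell=\ell_0$, for which $\omega=O(s_K)$. Then $V(t)\to\Gamma(0)$ for every $t$. This limit is constant, so (12) and (13) give consistency.

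Now suppose $f_0$ lies in the range of $C$, so that $\sum_j\eta_j^2/\lambda_j<\infty$. Write $\ell_0=\sum_jc_j(\eta_j+z_j)$. Gaussian integration by parts in $\mathbb E[R_0(\eta_j+z_j)]=0$ gives
$$c_j\,\mathbb Ed^{-1}=\eta_j\,\mathbb ER_0+2\lambda_j\,\mathbb E[\ell_0(\eta_j+z_j)/d^2].$$
Thus $c_j=O(|\eta_j|+\lambda_j)$, and $\sum_jc_j^2/\lambda_j<\infty$.

Take $b=\sum_{j\le m}c_j\lambda_j^{-1/2}e_j$ and $\ell=\langle b,f\rangle$. The vectors $b$ are bounded, and $\mathbb E(\ell-\ell_0)^2=O(\lambda_m)$. Hence $\omega=O(s_K+K^{-1/2})$, and the error in Lemma 4 is $\tilde O(m/K+s_K^2)=o_p(s_K)$. Lemma 3 becomes
$$\hat\Gamma(s_+,\ell)-o_p(s_K)\le V(t)\le\hat\Gamma(s_-,\ell)+o(s_K).$$
Also,
$$\hat\Gamma(0,\ell)-\hat\Gamma(s_\pm,\ell)=\frac{s_\pm}K\sum_k\frac{(d_k^\flat-\ell^{(k)})^2}{d_k^\flat(d_k^\flat+s_\pm)}=s_\pm\{\mathbb ER_0^2+o_p(1)\}.$$
It follows that
$$V(t)=\hat\Gamma(0,\ell)-s_K(t)\{\mathbb ER_0^2+o_p(1)\}.$$
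The first term does not depend on $t$, so (12) and (13) prove (c).

### C.5 Weights that sum to one

In the variables of Proposition 1, $W_1$ is the constraint
$$\sum_ka_k=\frac{rK}{(K-1)(K-r)}.$$
Subtracting a constant of order $K^{-2}$ from each $a_k$ turns this into $\sum_ka_k=0$. The shift changes both $\Phi a$ and the target of the least squares problem (2) by $O_p(1/K)$ in norm. So (12) holds with $V$ defined under the constraint $\sum_ka_k=0$.

Now $1\in\mathcal L$ by definition, and we use the second decomposition in Section C.2 for every $f_0$. The lower bound of Lemma 3 is unchanged, because every $a\in N$ satisfies the constraint. In the upper bound, subtract $2b_0\sum_ka_k/K=0$ before dropping the constraint. This replaces $\langle b,f\rangle$ with $b_0+\langle b,f\rangle$ at no cost.

The argument of Section C.4 then needs only one change. For $\alpha>2$, write $\ell_0=c_0+\sum_jc_jz_j$. Integration by parts in $\mathbb E[R_0z_j]=0$ gives
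$$c_j\,\mathbb Ed^{-1}=2\sqrt{\lambda_j}\,\big\langle e_j,\mathbb E[\ell_0f/d^2]\big\rangle .$$
Thus $\sum_jc_j^2/\lambda_j<\infty$ for every mean function. The truncation $\ell=c_0+\sum_{j\le m}c_jz_j$ completes the proof as before. □

## D Proof of Proposition 4

Identify linear functions with their coefficient vectors. Let $\hat\beta_k$ be the least squares estimate and $\hat\Sigma_k$ the empirical second-moment matrix of the covariates in study $k$. Up to a constant, the empirical loss of $\beta$ in that study is $(\hat\beta_k-\beta)^\top\hat\Sigma_k(\hat\beta_k-\beta)$. By (V) and a union bound,
$$\max_k\|\hat\Sigma_k-I\|=O_p\big(\sqrt{(p+\log K)/n}\big)=O_p(K^{-1/2}).$$

Apply Lemma 1 in the space of $\mathbb R^p$-valued functions of $(S,k')$, with the mean-square norm. The stacked function is the mean of the fitted element of this space. Replacing every $\hat\Sigma_k$ with $I$ therefore moves it by $O_p(K^{-1/2})$. The same argument places the DR function within $O_p(K^{-1/2})$ of $K^{-1}\sum_k\hat\beta_k$, which proves the DR claim. For NDR, we may now use Proposition 1 with $\hat\beta_k$ in place of $f_k$.

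The estimation errors are multivariate $t$ vectors, independent of the $b_k$. They can be represented as $\sigma n^{-1/2}\theta_kg_k$, with independent $g_k\sim N(0,I_p)$ and $n/\theta_k^2\sim\chi^2_{n-p+1}$. Let $f_k^\flat$ consist of the first two coordinates of $\hat\beta_k$, and put $d_k^\flat=\|f_k^\flat\|^2$. Gaussian and $\chi^2$ tail bounds give, uniformly in $k$ and in probability,
$$\theta_k\to1,\qquad f_k^\flat-(1,b_k)\to0,\qquad\|\hat\beta_k\|^2/d_k^\flat\to1 .$$
By Lemma 1, (12) holds with remainder $o_p(1)$.

Condition on the $f_k^\flat$ and on $\Theta=\operatorname{diag}(\theta_k)$. For independent standard Gaussian $\zeta_j\in\mathbb R^K$,
$$\|\Phi a\|^2=\Big\|\sum_ka_kf_k^\flat\Big\|^2+\frac{\sigma^2}n\sum_{j=3}^p\langle\zeta_j,\Theta a\rangle^2 .$$
Let $s=s(t)$ be the unique root of
$$\frac s{t\nu}+\mathbb E\frac s{d+s}=\phi.$$
We apply Lemma 2 in the variable $\Theta a$, with $\mu_j=t\sigma^2/n$ for $3\le j\le p$ and $\tau_0=K^2\mathbb E(d+s)^{-1}$. Here $\tau_0\mu_j$ has a finite positive limit, which gives the last two conditions in (8). Also,
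$$K\kappa_0\to\frac{\phi t\nu}{1+t\nu\,\mathbb E(d+s)^{-1}}=s.$$
The first two conditions then follow from the law of large numbers, on any subspace of codimension at most two.

For a lower bound on $V(t)$, impose $\sum_ka_kf_k^\flat=0$. For an upper bound, use
$$t\Big\|\sum_ka_kf_k^\flat\Big\|^2\ge\frac2K\sum_ka_k\langle\beta,f_k^\flat\rangle-\frac{\|\beta\|^2}{tK^2}$$
with a fixed $\beta\in\mathbb R^2$. As in Lemma 3, the two bounds involve
$$\frac1K\sum_k\frac{(d_k^\flat-\langle\beta,f_k^\flat\rangle)^2}{d_k^\flat+(1\pm\varepsilon)s\,\theta_k^2},$$
minimized over $\beta$ in the lower bound. This is a quadratic in two variables whose coefficients converge, with a positive definite limiting Hessian. Hence $V(t)\to\Gamma(s(t))$, with $d$ and $\mathcal L$ as specified under A2. Implicit differentiation gives
$$t^2s'(t)=\frac s{1/t+\nu\,\mathbb E[d/(d+s)^2]}.$$
Equations (12) and (13) yield the limit $\Lambda(\nu)$. It is positive because $1+b^2$ is not affine in $b$.

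Finally, as $\nu\to0$, we have $s\le\phi\nu/r\to0$, while $\mathbb ER_s^2\le\Gamma(s)\le\mathbb Ed$ because $d\ge1$. So $\Lambda(\nu)\to0$. As $\nu\to\infty$, $s$ increases, and
$$s\,\mathbb ER_s^2\le\Gamma(s)\le\mathbb E[d^2/(d+s)].$$
If $s\to\infty$, the numerator of $\Lambda$ tends to zero. If $s$ stays bounded, its denominator tends to infinity. In either case $\Lambda(\nu)\to0$. □
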